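# When Does a Market Undo a Fairness Edit? Sharp Bias Amplification in Gaussian Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A post-hoc erasure of strength $\gamma$ multiplies the difference between group means in every linear score by $1-\gamma$. We determine how large a group gap deferred acceptance can produce from the bias that remains. We assume two Gaussian groups with a common covariance, a linear edit fixed before the applicants are drawn, and match values in $[0,1]$ that are independent of representations and groups. Suppose no score has standardized bias above $\beta$. In every finite market, the gap in expected match value is at most $\beta(2+\Lambda)$, where

$$\Lambda=\min\Bigl\{\sqrt{2\log 2m},\ \ d^{1/4},\ \ \Bigl(\log\tfrac{2}{1-\mathrm{P2}}\Bigr)^{1/4}\Bigr\}.$$

Here $m$ counts distinct ranking rules, $d$ is the dimension, and the discordance $\mathrm{P2}$ is the probability that the opportunities disagree on a random pair of applicants. Capped at one, the bound is sharp up to an absolute constant in all four parameters jointly. The proof strengthens Ball's Gaussian perimeter theorem by replacing the dimension with the logarithm of an inverse orthant probability. Amplification also occurs in a natural random market with $n$ agents per side and $d\gg\log^2 n$. There, every fixed $\gamma<1$ closes a vanishing fraction of the gap.

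## 1. Introduction

Fairness audits usually examine one score at a time. In an admissions market, however, an applicant is scored by many opportunities and keeps her best offer. Her outcome depends on a maximum of scores. A maximum can fluctuate much less than any one of its terms, so a shift that is small for every score can be decisive for the match.

Singh and Prasad [1] study a linear projector that attenuates a protected direction before deferred acceptance is run. They bound its welfare cost in vertical markets, where all opportunities rank applicants alike. They measure departures from verticality by the discordance P2, and their screen admits a graded tier with $\mathrm{P2}\le0.55$. No theorem covers that tier, and the reduction of the group gap is measured only by rerunning the mechanism.

**Research question.** *If an edit leaves every score nearly unbiased, how biased can the matching be, and does discordance control the answer?*

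We answer this for linear scores and two Gaussian groups with a common covariance. The edit is fixed before the applicants are drawn. Applicant preferences are arbitrary but independent of representations and groups.

**Contributions.** Under these assumptions we prove the following.

- The worst-case separation of the groups' outcomes, on the probit scale, equals the largest bias of a nonnegative combination of the scores. This exceeds the largest single bias by a factor of at most $\sec(\pi\mathrm{P2}_w/2)$, where $\mathrm{P2}_w$ is within-group discordance. The factor is attained (Theorem 1).
- A polyhedron whose recession cone has Gaussian measure $p$ has Gaussian perimeter at most $1+(\log(1/p))^{1/4}$, in any dimension (Theorem 2).
- The worst-case gap is of order $\min\{1,\beta\Lambda\}$. The upper bound holds for every market size and all capacities. The lower bound holds in large one-to-one markets edited by the population version of the projector of [1] (Theorems 3 and 4).
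- Suppose opportunities have independent random tastes, a common weight on the protected direction, and equally spaced qualities. If $d\gg\log^2n$, the gap stays at its largest possible value until $1-\gamma$ falls to order $(\log n)^{-1/2}$ (Theorem 5).

Section 2 reviews earlier work. Section 3 gives the model, the upper bounds, and a screening rule. Section 4 gives the lower bounds, Section 5 discusses scope, and Section 6 concludes. Proofs are in the supplementary material at the end.

## 2. Related work

Table 1 compares the closest analyses of matching markets.

**Table 1.** Score structures and conclusions.

| Work | Scores | Conclusion |
|---|---|---|
| Singh and Prasad [1] | One common ranking | Welfare bound for an edit |
| Faenza et al. [4] | One common ranking | Displacement caused by bias |
| Kumar and Vishnoi [5] | Two correlated scores | Limiting representation ratio |
| Peng and Garg [7] | Common value plus independent noise | Limits with many colleges |
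| **This work** | **Any linear scores of Gaussian applicants** | **Sharp order of the group gap** |

**Concept erasure:** The projector of [1] is a partial form of LEACE [2]. Ravfogel, Goldberg, and Cotterell [3] show that a multiclass classifier can recover a concept that is hidden from binary linear probes. Here no classifier is trained. The allocation mechanism itself recovers the attenuated direction.

**Bias and noise in matching:** Biased evaluations are studied in [4, 5], and group-dependent correlation between scores in [6]. The closest idea is due to Peng and Garg [7]. With a continuum of students and independent light-tailed noise, they show that concentration of the maximum makes the market select on the common value. The same mechanism drives our lower bounds. We find its largest possible strength over all correlation structures. We also establish it in one-to-one markets whose score matrices have polylogarithmic rank.

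**Gaussian perimeter:** Ball [8] bounded the Gaussian perimeter of convex sets by $4d^{1/4}$. Nazarov showed that this order is sharp [9] and obtained $O(\sqrt{\log m})$ for $m$ facets [10]. Other bounds use the Gaussian width of the normals [11, 12]. By Gaussian concentration, width bounds give order $\sqrt{\log(1/p)}$ for a recession cone of measure $p$. Theorem 2 lowers the exponent to the optimal $1/4$.

Our proof follows Nazarov in pairing normal prisms with a flux estimate. The flux of linear vector fields is used in [13, 14]. The new ingredient is a nonlinear field adapted to the normals. Our worst-case tastes adapt Nazarov's random polytope.

**Two-sided matching theory:** We use strategy-proofness of deferred acceptance [15] and its familiar descriptions by cutoffs [16] and menus [17].

## 3. Methodology

### 3.1 Problem formulation

#### 3.1.1 The market

Write $\mathsf N$ for standard Gaussian measure on $\mathbb R^d$. Write $\Phi$ and $\phi$ for the one-dimensional distribution function and density. There are $n\ge2$ applicants and finitely many opportunities. Each opportunity $b$ has a positive capacity and a fixed representation $x_b\in\mathbb R^d$.

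**Assumption 1 (Gaussian groups).** Applicants are independent. Applicant $a$ has group $z_a\sim\mathrm{Bernoulli}(\alpha)$, with $0<\alpha<1$, and representation $x_a=\bar x+z_a\Delta+\Sigma^{1/2}g_a$. Here $\Sigma\succ0$, and $g_a\sim\mathsf N$ is independent of $z_a$.

**Assumption 2 (Independent preferences).** Applicant $a$ has distinct values $q_{ab}\in(0,1]$ for the opportunities and value $0$ for being unmatched. The value vectors are i.i.d. and independent of all groups and representations.

**Assumption 3 (Fixed linear edit).** Opportunity $b$ ranks applicants by $\langle Tx_a,x_b\rangle$, where $T$ is a fixed matrix and $T^\top x_b\ne0$.

The mechanism is applicant-proposing deferred acceptance, and $Q_a$ is the value of $a$'s match.

A *ladder market* has $n$ opportunities of capacity one, with $q_{ab}=(n-b+\frac12)/n$ for all $a$. This is the market of [1] with equally spaced qualities. In its unique stable matching, opportunities $1,2,\dots$ in turn take their favorite remaining applicant.

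#### 3.1.2 The edit

Let $S$ be the covariance of an equal mixture of the applicant distribution and the empirical distribution of the $x_b$. The population version of the projector of [1] is

$$T_\gamma=I-\gamma\,\frac{\Delta\Delta^\top S^{-1}}{\Delta^\top S^{-1}\Delta},\qquad\text{so that}\qquad T_\gamma\Delta=(1-\gamma)\Delta .$$

Assumption 3 also covers projectors fitted on independent data, edits of higher rank, and linear edits of both sides.

#### 3.1.3 Bias, discordance, and the gap

Put

$$\delta=\Sigma^{-1/2}\Delta,\qquad X_a=g_a+z_a\delta,\qquad u_b=\frac{\Sigma^{1/2}T^\top x_b}{|\Sigma^{1/2}T^\top x_b|}.$$

Opportunity $b$ ranks applicants by $\langle X_a,u_b\rangle$, and we call $u_b$ its *taste*. Let $U$ be the set of distinct tastes, let $m=|U|$, and let $C$ be the convex cone generated by $U$. The *score bias* and the *ensemble bias* are

$$\beta=\max_{u\in U}|\langle\delta,u\rangle|,\qquad \beta^+=\max_{u\in C,\ |u|=1}|\langle\delta,u\rangle| .$$

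Both measure a difference of group means in within-group standard deviations.

The discordance $\mathrm{P2}$ is the probability that some two opportunities order two given applicants differently. It is the expectation of the statistic in [1]. Let $\mathrm{P2}_w$ be the same probability for two applicants of one group. Finally, set

$$F_z(q)=\Pr(Q_a\le q\mid z_a=z),\qquad G=\bigl|\,\mathbb E[Q_a\mid z_a=1]-\mathbb E[Q_a\mid z_a=0]\,\bigr| .$$

We call $G$ the *gap*. A large ladder market with a single taste has gap tending to $H(\beta)$, where

$$H(t)=\Phi(t/\sqrt2)-\tfrac12 .$$

### 3.2 Theoretical analysis

#### 3.2.1 Outcomes as polyhedra

A *$U$-polyhedron* is a set $\{x:\langle x,u\rangle\le t_u\text{ for all }u\in U\}$, with infinite $t_u$ allowed.

**Lemma 1 (Cutoffs).** Under Assumptions 1–3, fix an applicant $a$ and $q\ge0$. There is a random $U$-polyhedron $K$, independent of $(z_a,X_a)$, such that almost surely $Q_a\le q$ if and only if $X_a\in K$. Hence

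$$F_0(q)=\mathbb E\,\mathsf N(K),\qquad F_1(q)=\mathbb E\,\mathsf N(K-\delta).$$

#### 3.2.2 A guarantee for the graded tier

**Theorem 1 (Ensemble bias and the secant law).** Suppose Assumptions 1–3 hold.

(a) For both values of $z$ and every $q$,
$$\Phi^{-1}(F_z(q))\le\Phi^{-1}(F_{1-z}(q))+\beta^+ .\tag{1}$$
In a ladder market, $G\le H(\beta^+)$.

(b) For every $U$ and $\delta$, no constant smaller than $\beta^+$ makes (1) hold in all ladder markets with tastes in $U$.

(c) If $\mathrm{P2}_w<1$, then $\beta^+\le\beta\sec(\pi\mathrm{P2}_w/2)$. For every value of $\mathrm{P2}_w$ in $[0,1)$, equality is attained with at most two tastes.

For example, a ladder market with $\mathrm{P2}_w\le0.55$ has $G\le H(1.54\,\beta)$, whatever its size and dimension.

The secant grows like $1/(1-\mathrm{P2}_w)$. The next two results show that the gap itself grows far more slowly.

#### 3.2.3 A perimeter inequality

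For a polyhedron $K$ with nonempty interior, let $\operatorname{Per}(K)$ be the integral of the Gaussian density over $\partial K$. For $r\ge0$, put

$$L_r=\{x:\langle x,u\rangle\le r\text{ for all }u\in U\},\qquad D_r=\mathbb E\operatorname{dist}(g,L_r)^2,\qquad g\sim\mathsf N .$$

**Theorem 2 (Perimeter from agreement).** Let $U\subset\mathbb R^d$ be a finite set of unit vectors, and let $K$ be a $U$-polyhedron with nonempty interior. For every $r\ge0$,

$$\operatorname{Per}(K)\ \le\ 2r+\sqrt{1+\tfrac12\sqrt{D_r}}\ \le\ 1+2r+\min\Bigl\{d,\ \log\frac1{\mathsf N(L_r)}\Bigr\}^{1/4}.$$

When $U$ is the set of facet normals, $L_0$ is the recession cone of $K$. The number $D_0\le d$ is then the statistical dimension [19] of $C$. Thus Ball's bound holds with the statistical dimension of the normals in place of the ambient dimension. The link to the screen of [1] is the identity $1-\mathrm{P2}_w=2\mathsf N(L_0)$.

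#### 3.2.4 The fourth-root law

Write $\Lambda=\Lambda(m,d,\mathrm{P2})$ for the minimum displayed in the abstract. Its third term is infinite when $\mathrm{P2}=1$.

**Theorem 3 (Bounded amplification).** Under Assumptions 1–3,

$$G\ \le\ \sup_q|F_0(q)-F_1(q)|\ \le\ \beta\,(2+\Lambda).$$

The proof places $K-\delta$ between two parallel copies of $K$ and integrates the perimeter between them.

### 3.3 The deployment screening rule

**Definition 1 (Gap screen).** Given a ladder market satisfying Assumptions 1–3, known $\Delta$ and $\Sigma$, and a target $\tau_G$, proceed as follows.

- **(S1)** Compute $\beta$ and $\beta^+$. The latter is the larger of the lengths of the projections of $\delta$ and $-\delta$ onto $C$. This takes two nonnegative least-squares problems.
- **(S2)** Compute $\Lambda$, or an upper bound on it.
- **(S3)** Certify the edit if $\min\{H(\beta^+),\,\beta(2+\Lambda)\}\le\tau_G$.

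A certified edit has $G\le\tau_G$. The rule does not run the mechanism and needs no verticality test.

**Remark 1 (Observed discordance).** Let $\widehat{\mathrm{P2}}$ be the observed fraction of discordant pairs. By Markov's inequality, $1-\mathrm{P2}\ge\eta(1-\widehat{\mathrm{P2}})$ with probability at least $1-\eta$. On that event, a single unanimously ranked pair gives $\Lambda\le(\log(n^2/\eta))^{1/4}$.

**Remark 2 (Observed gap).** Deleting one applicant from a ladder market weakly improves every other match, by at most $1$ in total. Replacing one applicant therefore changes each group's total value by at most $2$. By the bounded differences inequality, the realized gap used in [1] is $G+O_P(n^{-1/2})$, with a constant depending only on $\alpha$. See [24] for related concentration results.

## 4. Evaluation on synthetic markets

The results of this section are proved rather than simulated.

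### 4.1 Setup

Let $k=d-1$ and $\lambda>0$. Consider ladder markets with

$$x_a=(y_a,\ w_a+1-\alpha\lambda),\qquad x_b=(v_b,\,1).\tag{2}$$

Here $v_b\in\mathbb R^k$, $w_a\sim N(\lambda z_a,1)$ given $z_a$, and $y_a$ is an independent standard Gaussian vector in $\mathbb R^k$.

The last coordinate has mean one on both sides and is uncorrelated with the other coordinates. Hence $S$ is block diagonal, and $T_\gamma$ multiplies the last coordinate by $1-\gamma$. We have $X_a=(y_a,w_a)$, and opportunity $b$ ranks applicants by

$$\langle y_a,v_b\rangle+(1-\gamma)w_a .$$

Since $\beta^+\le|\delta|=\lambda$, Theorem 1 gives $G\le H(\lambda)$ for all tastes and edits. This ceiling is the limiting gap when applicants are sorted by the protected coordinate alone.

### 4.2 Worst-case markets

A ladder market can sort applicants by their best score.

**Lemma 2 (Realization).** Suppose Assumption 1 holds. Let $f=\max_jf_j$, where $f_1,\dots,f_m$ are nonconstant affine functions on $\mathbb R^d$. Let $\Gamma$ be the distribution function of $f(X_a)$. There are ladder markets with tastes among the $\nabla f_j/|\nabla f_j|$ in which $\mathbb E|Q_a-\Gamma(f(X_a))|$ is arbitrarily small.

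**Theorem 4 (Sharpness).** There is an absolute constant $c>0$ with the following property. Let $\bar\beta>0$ and $\tau\in[0,1]$, and let $\bar m,\bar d\ge1$ be integers. Some ladder market of the form (2), edited by $T_\gamma$ for some $\gamma<1$, has

$$\beta\le\bar\beta,\quad m\le\bar m,\quad d\le\bar d,\quad \mathrm{P2}\le\tau,\qquad G\ge c\min\{1,\ \bar\beta\,\Lambda(\bar m,\bar d,\tau)\}.$$

Because $2+\Lambda\le4\Lambda$, Theorems 3 and 4 determine the worst-case gap over all market sizes up to an absolute constant. In particular, the exponent $1/4$ in Theorem 2 cannot be lowered.

### 4.3 Random markets

The markets in Theorem 4 are tailored to the edit. The following market is not.

**Theorem 5 (Partial erasure is undone).** In (2), fix $\alpha$ and $\lambda$, and let $v_1,\dots,v_n$ be independent and uniform on the unit sphere. Let $n\to\infty$ with $d/\log^2n\to\infty$, and apply $T_\gamma$ with $\gamma=\gamma_n\in[0,1]$. Then, in probability over the tastes,

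$$G\to\begin{cases}H(\lambda)&\text{if }(1-\gamma)\sqrt{\log n}\to\infty,\\[2pt] 0&\text{if }(1-\gamma)\sqrt{\log n}\to0.\end{cases}$$

Both $\gamma=0$ and $\gamma=0.99$ fall in the first case. The second edit removes 99% of the mean difference from every score, yet the fraction of the gap that it closes tends to zero.

## 5. Discussion

### 5.1 Interpretation of the bounds

For the group gap, discordance acts gradually. Doubling the third term of $\Lambda$ requires raising $(1-\mathrm{P2})/2$ to the sixteenth power. A small probability of unanimous agreement therefore already limits amplification. The constants in Theorem 3 are not optimized, and Theorem 1 is numerically stronger at moderate discordance.

Partial strength and estimation error behave differently. Suppose full erasure is built from an independent estimate $\hat\Delta$, so that $T\hat\Delta=0$. Every taste is then orthogonal to $\Sigma^{-1/2}\hat\Delta$, and so

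$$\beta^+\le|\Sigma^{-1/2}(\Delta-\hat\Delta)| .$$

By Theorem 1, no market in our model amplifies this error. By contrast, the market of Theorem 5 undoes any fixed partial erasure of the exact direction.

### 5.2 Scope and limitations

The common covariance matters. With unequal covariances, groups can have different outcomes even when all mean scores agree. Preferences that depend on group or representation are excluded, as are nonlinear scorers. The theorems do not cover a projector fitted on the very applicants who are then matched, as in the algorithm of [1]. They concern the group gap and do not bound welfare.

## 6. Conclusion and future work

We studied linear scores, Gaussian groups with a common covariance, a fixed edit, and independent preferences. In this model, deferred acceptance can amplify a small score bias by a factor of order $\Lambda$, and by no more. In terms of discordance alone, the factor is $(\log\frac2{1-\mathrm{P2}})^{1/4}$. The sharp constant, the case of unequal covariances, and the behavior inside the critical window of Theorem 5 remain to be determined.

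## Supplementary material: proofs

### S1. Proof of Lemma 1

Condition on all value vectors and on the other applicants. Ties have probability zero.

Suppose $a$ lists only opportunity $b$. Her scores elsewhere are then irrelevant. If she is accepted at some score, raising that score changes no rejection during the run. So there is a cutoff $c_b$, determined by the conditioning, above which she obtains $b$ and below which she does not.

Deferred acceptance is strategy-proof for the proposing side [15]. If $a$ clears $c_b$, her truthful match is therefore at least as good as $b$. Conversely, if her truthful match is $b$, she also obtains $b$ by listing it alone. Otherwise an applicant who accepted only $b$ would gain by misreporting.

Thus $a$ receives her favorite opportunity among those whose cutoffs she clears. Take

$$K=\{x:\langle x,u_b\rangle\le c_b\text{ whenever }q_{ab}>q\}.\qquad\square$$

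### S2. Proof of Lemma 2

The law of $f(X_a)$ is continuous. Fix $\ell\ge1$ and choose levels $\infty=c_0>c_1>\dots>c_\ell=-\infty$ with $\Pr(f(X_a)>c_i)=i/\ell$.

Order the pairs $(i,j)$ lexicographically. Let the cell $E_{ij}$ consist of the points with $f_j>c_i$ that lie in no earlier cell. Then

$$\bigcup_jE_{ij}=\{c_i<f\le c_{i-1}\}.$$

Divide the ladder into consecutive blocks in the same order. Block $(i,j)$ has $n\Pr(X_a\in E_{ij})+O(1)$ opportunities, all ranking by $f_j$.

We claim that the applicants taken by each block differ from those in its cell by $o_P(n)$. Suppose this holds for all earlier blocks, and let $R$ be the set of remaining applicants. Then $R\cap\{f_j>c_i\}$ differs from the applicants in $E_{ij}$ by $o_P(n)$. This set and the set taken by the block are both top segments of $R$ under $f_j$, so they are nested. Their sizes differ by $o_P(n)$, by the law of large numbers. The claim follows by induction.

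Hence $|Q_a-\Gamma(f(X_a))|\le1/\ell+o(1)$ for all but $o_P(n)$ applicants. Applicants are exchangeable, so the lemma follows by taking $\ell$ and then $n$ large. $\square$

### S3. Proof of Theorem 1

**(a)** Decompose $\delta=\delta_C+\delta_\circ$, where $\delta_C$ is the projection onto $C$. Then $\langle\delta_\circ,u\rangle\le0$ for $u\in U$. Also $\langle\delta,\delta_C\rangle=|\delta_C|^2$, so $|\delta_C|\le\beta^+$.

Put $\Psi(p)=\Phi(\Phi^{-1}(p)+\beta^+)$, which is increasing and concave. For any $U$-polyhedron $K$ we have $K-\delta_C\subseteq K-\delta$. The Neyman–Pearson lemma for a Gaussian shift gives

$$\mathsf N(K)\le\Psi(\mathsf N(K-\delta_C))\le\Psi(\mathsf N(K-\delta)).$$

Applying this to $K-\delta$ and $-\delta$ gives $\mathsf N(K-\delta)\le\Psi(\mathsf N(K))$. Lemma 1 and Jensen's inequality now give (1).

In a ladder market, $Q_a$ is uniform on the ladder by exchangeability. Let $Q^0,Q^1$ be independent with distribution functions $F_0,F_1$, and put

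$$P=\Pr(Q^1>Q^0)+\tfrac12\Pr(Q^1=Q^0).$$

Each ladder value satisfies $q=\Pr(Q_a<q)+\frac12\Pr(Q_a=q)$. Therefore

$$\mathbb EQ^1-\mathbb EQ^0=\bigl[\tfrac\alpha2+(1-\alpha)P\bigr]-\bigl[\alpha(1-P)+\tfrac{1-\alpha}2\bigr]=P-\tfrac12 .\tag{3}$$

The number $P$ is the area under the polygon through the points $(F_1(q),F_0(q))$. By (1) and concavity, this polygon lies under $\Psi$. So $P\le\int_0^1\Psi=\Phi(\beta^+/\sqrt2)$. The same bound holds for $1-P$, which proves $G\le H(\beta^+)$.

**(b)** Choose a unit vector $e=\sum_u\kappa_uu$ with $\kappa_u\ge0$, and a sign $s$, such that $s\langle\delta,e\rangle=\beta^+$. For integers $i\ge0$, the $U$-polyhedron $K_i=L_1-is\delta$ lies in the half-space

$$\Bigl\{x:\langle x,e\rangle\le\sum_u\kappa_u-i\beta^+\Bigr\}.$$

The numbers $\psi_i=\Phi^{-1}(\mathsf N(K_i))$ are thus finite and at most $\sum_u\kappa_u-i\beta^+$. For any $\eta>0$, some $i$ therefore has $\psi_i-\psi_{i+1}>\beta^+-\eta$.

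The pair $\{K_i,K_{i+1}\}$ has the form $\{K,K-\delta\}$, with $K=\{f\le0\}$ and $f(x)=\max_u(\langle x,u\rangle-t_u)$. Apply Lemma 2 to $f$ and take $q=\Gamma(0)$. Then $F_0(q)$ and $F_1(q)$ can be made arbitrarily close to $\mathsf N(K)$ and $\mathsf N(K-\delta)$.

**(c)** The case $d=1$ is immediate. For $d\ge2$ we use a theorem of Bezdek and Schneider [18]: a spherically convex body with spherical inradius $\varrho$ covers at most the fraction $\varrho/\pi$ of the sphere.

The cone $-L_0$ covers the fraction $(1-\mathrm{P2}_w)/2$. It therefore contains a cap of radius $\pi(1-\mathrm{P2}_w)/2$. The center $e$ of this cap satisfies $\langle e,u\rangle\ge\cos(\pi\mathrm{P2}_w/2)$ for all $u\in U$. For $\kappa_u\ge0$ we obtain

$$\Bigl|\sum\kappa_uu\Bigr|\ge\cos(\pi\mathrm{P2}_w/2)\sum\kappa_u,\qquad\Bigl|\Bigl\langle\delta,\sum\kappa_uu\Bigr\rangle\Bigr|\le\beta\sum\kappa_u .$$

This proves the inequality. For equality, take the tastes $(\pm\sin(\pi\tau/2),\cos(\pi\tau/2))$ and $\delta=(0,\lambda)$. Then $\mathrm{P2}_w=\tau$, $\beta=\lambda\cos(\pi\tau/2)$, and $\beta^+=\lambda$. $\square$

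### S4. Proof of Theorem 2

Assume $K\ne\mathbb R^d$. Let its facets $B_j$ lie in the hyperplanes $\{\langle x,u_j\rangle=t_j\}$, where $u_j\in U$ are the outer normals. Let $\sigma_j$ be the integral of the Gaussian density over $B_j$. Write $\sigma=\sum_j\sigma_j=\operatorname{Per}(K)$ and $v=\mathsf N(K)$.

**Step 1: prisms.** Let $P_j=\{x+su_j:x\in B_j,\ s>0\}$. The nearest point of $K$ to $x+su_j$ is $x$. Hence the prisms are disjoint from each other and from $K$, and $\omega=\sum_j\mathsf N(P_j)\le1-v$.

We have $\int_t^\infty s\phi(s)\,ds=\phi(t)$ and $\int_t^\infty s^2\phi(s)\,ds=t\phi(t)+\Phi(-t)$. By Fubini's theorem,

$$\int_{P_j}\langle x,u_j\rangle\,d\mathsf N=\sigma_j,\qquad\int_{P_j}\langle x,u_j\rangle^2\,d\mathsf N=t_j\sigma_j+\mathsf N(P_j).\tag{4}$$

The Cauchy–Schwarz inequality on $\bigcup_jP_j$ gives

$$\sigma^2\le\omega\Bigl(\omega+\sum_jt_j\sigma_j\Bigr)\le(1-v)\Bigl(1+\sum_jt_j\sigma_j\Bigr).\tag{5}$$

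**Step 2: flux.** Let $\Pi$ be the nearest-point projection onto $L_{2r}$, and put $V(x)=x-\Pi x$. This field is Lipschitz. On $B_j$ it satisfies $\langle V,u_j\rangle\ge t_j-2r$.

Put $Z(x)=\operatorname{div}V(x)-\langle x,V(x)\rangle$. Gaussian integration by parts [21, Section 1.3] gives

$$\mathbb EZ=0,\qquad\mathbb EZ^2=\mathbb E|V|^2+\mathbb E\operatorname{tr}\bigl((\nabla V)^2\bigr).$$

By the divergence theorem and the Cauchy–Schwarz inequality,

$$\sum_jt_j\sigma_j-2r\sigma\le\int_KZ\,d\mathsf N=\mathbb E[(\mathbf 1_K-v)Z]\le\sqrt{v(1-v)\,\mathbb EZ^2}.\tag{6}$$

**Step 3: the variance.** Since $L_{2r}$ is a polyhedron, $\nabla V$ is almost everywhere an orthogonal projection. Hence

$$\mathbb E\operatorname{tr}\bigl((\nabla V)^2\bigr)=\mathbb E\operatorname{div}V=\mathbb E\langle g,V(g)\rangle .$$

Fix $x$, and let $y$ be its nearest point in $L_r$. Then $2y\in L_{2r}$, so $\langle V,2y-\Pi x\rangle\le0$. Also $|V|\le|x-y|$, because $L_r\subseteq L_{2r}$. Substituting $\Pi x=x-V$ gives

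$$|V|^2+\langle x,V\rangle\le2\langle V,x-y\rangle\le2|x-y|^2 .$$

Therefore $\mathbb EZ^2\le2D_r$.

**Step 4: conclusion.** We have $\sqrt2\,v^{1/2}(1-v)^{3/2}\le3\sqrt6/16<\frac12$. So (5) and (6) give

$$\sigma^2\le1+2r\sigma+\tfrac12\sqrt{D_r}.$$

It follows that $\sigma\le2r+\sqrt{1+\frac12\sqrt{D_r}}\le1+2r+(D_r/4)^{1/4}$.

Since $0\in L_r$, we have $D_r\le d$. Talagrand's inequality [20] states that $W_2(\nu,\mathsf N)^2\le2\,\mathrm{KL}(\nu\,\|\,\mathsf N)$ for every probability measure $\nu$. If $\mathsf N(L_r)>0$, take $\nu=\mathsf N(\cdot\mid L_r)$ to obtain $D_r\le2\log(1/\mathsf N(L_r))$. $\square$

### S5. Proof of Theorem 3

The first inequality follows from $G=|\int_0^1(F_0-F_1)\,dq|$. The second is trivial if $\beta\ge\frac12$. So assume $\beta<\frac12$, and put $r=\beta/\sqrt2$.

For two applicants, $X_a-X_{a'}=\sqrt2\,g+(z_a-z_{a'})\delta$ with $g\sim\mathsf N$. If every opportunity prefers $a'$, then $g\in L_r$. By symmetry,

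$$1-\mathrm{P2}\le2\,\mathsf N(L_r).$$

Since $2r<1$, Theorem 2 bounds the perimeter of every $U$-polyhedron with nonempty interior by $2+\min\{d,\log\frac2{1-\mathrm{P2}}\}^{1/4}$. The first identity in (4) also gives the known bound

$$\sigma\le\mathbb E\max\Bigl\{0,\max_{u\in U}\langle g,u\rangle\Bigr\}\le\sqrt{2\log2m}.$$

All these perimeters are thus at most $2+\Lambda$.

Let $K$ be as in Lemma 1. If $K$ is empty or all of $\mathbb R^d$, then $\mathsf N(K)=\mathsf N(K-\delta)$. Otherwise write $K=\{f\le0\}$, where $f(x)=\max_u(\langle x,u\rangle-t_u)$ over the finite $t_u$. Then

$$\{f\le-\beta\}\subseteq K-\delta\subseteq\{f\le\beta\}.$$

Since $|\nabla f|=1$ almost everywhere, the coarea formula shows that $f(g)$ has density $\operatorname{Per}\{f\le s\}\le2+\Lambda$ at almost every $s>\inf f$. Hence $|\mathsf N(K)-\mathsf N(K-\delta)|\le\beta(2+\Lambda)$. Take expectations. $\square$

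### S6. Proof of Theorem 4

Below, $A_0,C_0,C_1$ are absolute constants.

**Step 1: tastes.** For $A\ge A_0$, put $m=\lceil e^{A^2}\rceil$ and $k=\lceil A^4\rceil$. Draw $v_1,\dots,v_m$ independently from $N(0,I_k/k)$, and let $M(y)=\max_j\langle y,v_j\rangle$.

For a standard Gaussian $y$, the variable $M(y)$ has the law of $RZ_m$. Here $R=|y|/\sqrt k$, and $Z_m$ is an independent maximum of $m$ independent standard normal variables. Put $h=\mathbb EZ_m\le2A$.

We use the classical bound $\operatorname{Var}Z_m=O(1/\log m)$ [22], together with $\mathbb ER^2=1$ and $\mathbb E(R-1)^2\le\mathbb E(R^2-1)^2=2/k$. They give

$$\mathbb E(M(y)-h)^2=\operatorname{Var}Z_m+h^2\,\mathbb E(R-1)^2=O(A^{-2}).$$

A chi-square tail bound gives $\Pr(\min_j|v_j|<\frac12)\le me^{-k/4}<\frac12$ for large $A$. By Markov's inequality, we can fix vectors with

$$|v_j|\ge\tfrac12\ \text{ for all }j,\qquad\mathbb E_y(M(y)-h)^2\le C_0/A^2 .$$

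Use these vectors in (2), with $1-\gamma=1/A$ and $\lambda=\bar\beta A/2$. Then $\beta\le2\lambda/A=\bar\beta$.

**Step 2: discordance.** Two applicants share a group with probability at least $\frac12$. Their difference is then $\sqrt2\,(y,w)$, with $(y,w)$ standard Gaussian. Every opportunity prefers the second applicant if $M(y)\le h+1$ and $w<-A(h+1)$. For large $A$, Chebyshev's inequality gives

$$1-\mathrm{P2}\ge\tfrac14\,\Phi(-3A^2).$$

So each of the three terms defining $\Lambda(m,k+1,\mathrm{P2})$ is at most $C_1A$. This remains true if only some of the tastes are used.

**Step 3: the gap.** Apply Lemma 2 to $f(y,w)=M(y)+w/A$. Let $X^0,X^1$ be independent applicants from the two groups. By the computation in (3), $G$ can be made arbitrarily close to

$$\Pr\bigl(f(X^1)>f(X^0)\bigr)-\tfrac12=\mathbb E\,\Phi\Bigl(\frac{\lambda+Y}{\sqrt2}\Bigr)-\tfrac12,\qquad Y=A\bigl(M(y)-M(y')\bigr),$$

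where $y'$ is an independent copy of $y$. The variable $Y$ is symmetric, and $\mathbb EY^2\le2C_0$.

Shifting a symmetric interval by $s$ multiplies its Gaussian measure by at least $e^{-s^2/2}$, because $\phi(x+s)+\phi(x-s)\ge2e^{-s^2/2}\phi(x)$. By symmetry and Jensen's inequality, the limiting gap equals

$$\tfrac12\,\mathbb E\Bigl[\Phi\Bigl(\frac{Y+\lambda}{\sqrt2}\Bigr)-\Phi\Bigl(\frac{Y-\lambda}{\sqrt2}\Bigr)\Bigr]\ \ge\ H(\lambda)\,\mathbb Ee^{-Y^2/4}\ \ge\ e^{-C_0/2}H(\lambda).$$

Some market therefore has $G\ge\frac12e^{-C_0/2}H(\bar\beta A/2)$.

**Step 4: parameters.** Write $\bar\Lambda=\Lambda(\bar m,\bar d,\tau)$. If $\bar\Lambda\ge C_1A_0$, take $A=\bar\Lambda/C_1$. Each term of $\Lambda$ is strictly increasing in its parameter, so Step 2 gives $m\le\bar m$, $d\le\bar d$, and $\mathrm{P2}\le\tau$.

If $\bar\Lambda<C_1A_0$, take $d=m=1$, $\gamma=0$, and $\lambda=\bar\beta$. Then $\mathrm{P2}=0$, and $G\to H(\bar\beta)$ as $n\to\infty$.

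In both cases the result follows, since $H(t)\ge H(1)\min\{1,t\}$ for $t\ge0$. $\square$

### S7. Proof of Theorem 5

Put $\varepsilon=1-\gamma$. We have $\beta\le\varepsilon\lambda$ and $m\le n$, so Theorem 3 proves the second case.

Now suppose $\varepsilon\sqrt{\log n}\to\infty$. We show that the market sorts by $w$. The set of remaining applicants depends on all the $y_a$, so we first prove an estimate that holds for every such set.

**Step 1: thresholds.** Fix $\eta\in(0,1)$ and $J>1$. Define $p$, $t$, and $t'$ by

$$\Phi(-t)=p=J/n,\qquad\Phi(-t')=1/(Jn).$$

Then $t\sim\sqrt{2\log n}$. The Gaussian hazard rate is at least $t$ on $[t,\infty)$, so $t'-t\le2(\log J)/t$. Hence $(t'-t)/\varepsilon\to0$.

**Step 2: a bound uniform over subsets.** For a uniform unit vector $v$, put

$$I_a=\mathbf 1\{\langle y_a,v\rangle>t\},\qquad c_{aa'}=\mathbb E_v[(I_a-p)(I_{a'}-p)].$$

Let $v'$ be an independent copy of $v$, and let $\rho=\langle v,v'\rangle$. Let $\kappa(\rho)$ be the covariance of the events that two standard normal variables with correlation $\rho$ exceed $t$. For $a\ne a'$, Fubini's theorem gives $\mathbb E\,c_{aa'}^2=\mathbb E\,\kappa(\rho)^2$.

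By Plackett's formula [23],

$$\kappa(\rho)=\int_0^\rho\frac{e^{-t^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds .$$

Use $1/(1+s)\ge1-s$, $|\arcsin\rho|\le\pi|\rho|/2$, and $\phi(t)\le2tp$ for $t\ge1$. This gives

$$|\kappa(\rho)|\le2\pi p^2\,t^2|\rho|\,e^{t^2|\rho|}.$$

On the sphere, $\mathbb Ee^{s\rho}\le e^{s^2/(2k)}$ for all real $s$, and by hypothesis $t^4/k\to0$. So $t^2\rho\to0$ in probability, with each exponential moment bounded. Consequently $\mathbb E\kappa(\rho)^2=o(p^4)$, and $\mathbb E|c_{aa'}|=o(p^2)$ for $a\ne a'$. Also $\mathbb Ec_{aa}\le p$.

Let $B$ be any set of applicants chosen without knowledge of $v$. Then

$$\mathbb E\Bigl(\sum_{a\in B}(I_a-p)\Bigr)^2\le\sum_{a,a'}\mathbb E|c_{aa'}|\le J+o(1).$$

If $|B|\ge\eta n$, Markov's inequality gives

$$\Pr(I_a=0\text{ for all }a\in B)\le\frac1{\eta^2J}+o(1).\tag{7}$$

**Step 3: one opportunity.** Let $r_b$ be the rank, in decreasing order of $w$ among all applicants, of the applicant taken by $b$. For $b\le(1-\eta)n$, let $B$ consist of the $\lceil\eta n\rceil$ applicants with the largest $w$ among those remaining when $b$ chooses. This set does not depend on $v_b$.

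By (7) and a union bound, two events hold together with probability at least $1-2/(\eta^2J)-o(1)$. Some member of $B$ has $\langle y_a,v_b\rangle>t$, and no applicant has $\langle y_a,v_b\rangle>t'$. The applicant taken by $b$ then has

$$w\ge\min_{a\in B}w_a-(t'-t)/\varepsilon .$$

At most $b+\eta n$ applicants have $w\ge\min_{a\in B}w_a$. By the Glivenko–Cantelli theorem, the largest number of the $w_a$ in any interval of length $(t'-t)/\varepsilon$ has expectation $o(n)$. Hence, uniformly in $b$,

$$\frac1n\,\mathbb E(r_b-b)_+\le\eta+\frac2{\eta^2J}+o(1).$$

For $b>(1-\eta)n$, this inequality is trivial.

**Step 4: the whole market.** Since $\sum_b(r_b-b)=0$, we have $\sum_b|r_b-b|=2\sum_b(r_b-b)_+$. Let $n\to\infty$, then $J\to\infty$, and then $\eta\to0$. This gives

$$n^{-2}\sum_b\mathbb E|r_b-b|\to0 .$$

By exchangeability and the Glivenko–Cantelli theorem, $\mathbb E|Q_a-\Gamma(w_a)|\to0$, where $\Gamma$ is the distribution function of $w_a$. By Markov's inequality, the same expectation conditional on the tastes tends to zero in probability. As in (3), the group means of $\Gamma(w_a)$ differ by $H(\lambda)$. $\square$
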